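# A Square Law for Specification Testing in Panels with Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** With fixed effects, Wald tests based on the profile likelihood need $n/T\to0$, whereas the panel information matrix test needs only $n/T^2\to0$. We show that this squaring belongs to the two statistical problems and not to the profile likelihood. We consider models in which observations are i.i.d. over time given the fixed effect, and in which a single long series yields regular estimates of the common parameter and its score. The effects may be infinite-dimensional, and no derivatives with respect to them are assumed. Up to a constant factor in $T$, a uniformly $\sqrt{nT}$-consistent estimator exists with $n$ individuals if and only if $N=n^2$ individuals support a stable test of local neglected heterogeneity at the rate $N^{-1/4}T^{-1/2}$. A test is stable if its power survives a smaller misspecification of the density, and this requirement cannot be dropped. The equivalence covers every panel length, including fixed $T$. For $T\to\infty$ we prove an exact version for all Bartlett identities. Up to an arbitrarily slowly growing factor in $T$, the infeasible target score can be reproduced with $n$ individuals if and only if the leading term of the $k$-th identity can be reproduced, under the model and under local misspecification, with $n^k$ individuals.

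## 1 Introduction

Errors in estimated fixed effects limit the number of individuals that a procedure can use before its bias overtakes its standard error (Neyman and Scott, 1948). For Wald tests based on the profile likelihood, the limit is $n=o(T)$ (Li, Lindsay and Waterman, 2003; Hahn and Newey, 2004). Schumann (2026) found that the panel version of the information matrix test of White (1982), the PIM test, tolerates $n=o(T^2)$. This suggests that checking a likelihood takes fewer periods than using it for inference.

That comparison concerns two particular procedures. Bias correction moves the first limit a long way (Dhaene and Jochmans, 2015; Bonhomme, Jochmans and Weidner, 2024), and in some models it can be removed (Bonhomme, 2012). Two questions therefore remain. Is testing intrinsically less exposed to incidental parameters than estimation, and by how much? And when does the infeasible *target* PIM, which needs no restriction on $n$ and $T$, have a feasible counterpart?

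This paper answers both questions for models that are i.i.d. over time given the effect and satisfy the single-series regularity conditions of Appendix A. As in Chesher (1984), the alternative of interest is heterogeneity in a parameter that was assumed to be common. Theorem 3.1 shows that, up to a constant factor in $T$, the following are equivalent:

- the common parameter can be estimated at the rate $(nT)^{-1/2}$ from $n$ individuals;
- local heterogeneity of size $N^{-1/4}T^{-1/2}$ can be detected by a stable test from $N=n^2$ individuals.

The equivalence holds model by model and refers to all estimators and all stable tests. One need not know where either limit lies. Every uniform bias correction thus yields a test on the squared range, and every impossibility result for estimation yields one for testing.

Theorem 4.1 replaces rates by asymptotic equivalence and covers all Bartlett identities. If the leading term of the $j$-th target identity can be reproduced with $n^j$ individuals, also under local misspecification, then that of the $k$-th can be reproduced with $n^k$ individuals in slightly longer panels. In particular, an efficient estimator for $n$ individuals yields a feasible statistic for $n^2$ individuals that is equivalent to the target PIM and has a central $\chi^2$ limit.

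The proofs have three parts. A minimax argument turns any successful procedure into a moment function for a single individual. Multiplying copies of this function across blocks of periods raises its bias to a power. The converse must undo this product for an arbitrary test, and we do so by differentiation. Stability forces the gradient of the expected test indicator to be small throughout the model. We estimate this gradient without bias and with bounded variance, and the estimate is a score with small incidental-parameter bias.

Several ingredients are borrowed. The minimax argument is in the tradition of Le Cam (1973), Birgé (1983), Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Lemma B.2 is an incidental-parameter analogue of a theorem of Klaassen (1987). Products of independent estimates are a standard device for quadratic functionals (Bickel and Ritov, 1988; Kline, Saggio and Sølvsten, 2020). That a smooth nonnegative function has a small gradient where it is small is the idea of Glaeser's (1963) inequality.

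Earlier work on heterogeneity tests studies given statistics; see Pesaran and Yamagata (2008), Gu (2016) and *Testing for Omitted Heterogeneity* (2026). Tests for short binary panels are developed in *Specification Tests for Binary Response Panel Models* (2026). We know of no earlier result that derives the existence of an estimator from the existence of such a test.

Section 2 sets up the model. Sections 3 and 4 state the two theorems, and Section 5 concludes. Appendices A–C contain the assumptions, intermediate results and proofs. Appendix D gives three examples.

## 2 Scores in panel data models with fixed effects

Individuals are independent. For individual $i$, the observations $Z_{it}=(Y_{it},X_{it})$, $t=1,\dots,T$, are i.i.d. with density $f_{\theta,\alpha_i}$. The common parameter $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^p$. The fixed effects are unrestricted elements of an arbitrary set $\mathcal A$. They may include the individual's covariate distribution, which allows dependence between covariates and effects.

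Write $s=s_{\theta,\alpha}$ for the score with respect to $\theta$, and $S_T=T^{-1/2}\sum_{t\le T}s(Z_t)$. Let $\Theta(\varepsilon)$ be the set of points whose closed $\varepsilon$-ball lies in $\Theta$. For densities $f$ and $g$, put
$$H(g,f)^2=\int(\sqrt g-\sqrt f)^2,\qquad \chi(g,f)^2=\int (g-f)^2/f .$$

### 2.1 Target indicators

The target likelihood replaces the fixed effect by the maximizer of the expected log-likelihood at each $\theta$ (Pace and Salvan, 2006). In smooth models its period score at the truth is the efficient score, which we denote by $\phi_{\theta,\alpha}$. We use only the properties of $\phi$ listed in Assumption A.4. Let $I_{\theta,\alpha}=\mathbb E[\phi\phi']$ and
$$B_{k,i}=T^{-k/2}\sum_{t_1,\dots,t_k\text{ distinct}}\phi_{\theta,\alpha_i}(Z_{it_1})\otimes\cdots\otimes\phi_{\theta,\alpha_i}(Z_{it_k}). \tag{2.1}$$

Thus $B_{1,i}$ is the normalized target score. In general, $B_{k,i}$ is the part of the $k$-th Bartlett identity that involves $k$ different periods. The target PIM indicator of Schumann (2026) equals $B_{2,i}$ plus a within-period average. Under the null and his moment conditions, that average has mean zero and variance $O(1/T)$, so it does not affect the limit of the statistic.

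## 3 Estimation and testing in panel data models

We compare three properties of a model. Each becomes weaker as the constant $K\ge1$ increases.

**Estimation, $\mathsf E(n,T,K)$.** Some estimator based on $n$ individuals and $T$ periods satisfies
$$P\big(|\hat\theta-\theta|>K/\sqrt{nT}\big)\le1/8\qquad\text{for all }\theta,\alpha_1,\dots,\alpha_n .$$

**Moment functions, $\mathsf M(n,T,K)$.** For every $\theta\in\Theta(K/\sqrt{nT})$ and every unit vector $v$, some function $\psi(Z_1,\dots,Z_T)$ satisfies, for all $\alpha$,
$$\mathbb E_{\theta,\alpha}\psi^2\le K^2,\qquad|\mathbb E_{\theta,\alpha}\psi|\le K/\sqrt n,\qquad \mathbb E_{\theta,\alpha}[\psi\,v'S_T]\ge1. \tag{3.1}$$

**Stable testing, $\mathsf S(N,T,K)$.** Put $\Delta=N^{-1/4}T^{-1/2}$. Some test based on $N$ individuals and $T$ periods rejects with probability at most $1/8$ for all $\theta,\alpha_1,\dots,\alpha_N$. It rejects with probability at least $7/8$ whenever the individuals have period densities $g_i$ such that, for some $(\theta_i,\alpha_i)\in\Theta\times\mathcal A$,
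$$\frac1N\sum_{i}|\theta_i-\bar\theta|^2\ge K^2\Delta^2,\qquad \max_{i,j}|\theta_i-\theta_j|\le\frac1{K\sqrt T},\qquad \max_iH(g_i,f_{\theta_i,\alpha_i})\le\frac\Delta K. \tag{3.2}$$

Here $\bar\theta$ is the average of the $\theta_i$, and the test does not know $\theta$. The rate $\Delta$ is the usual detection rate for heterogeneity in the absence of incidental parameters (Ingster and Suslina, 2003). The second condition in (3.2) makes the heterogeneity local. The third is *stability*: heterogeneity must not be masked by a smaller error in the functional form.

**Theorem 3.1.** *Let Assumptions A.1–A.3 hold. For every $K\ge1$ there are $K'$ and integers $L,n_0$, depending only on $K$ and the model, such that the following holds for all $n\ge n_0$ and all $T\ge1$. If one of*
$$\mathsf E(n,T,K),\qquad\mathsf M(n,T,K),\qquad\mathsf S(n^2,T,K)$$
*holds, then $\mathsf E(n,LT,K')$, $\mathsf M(n,LT,K')$ and $\mathsf S(n^2,LT,K')$ all hold.*

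In large samples, estimation is therefore possible throughout a range $n\le cT^\gamma$ exactly when stable testing is possible throughout a range $N\le c'T^{2\gamma}$. Appendix D.1 shows that every $\gamma>0$ is the exact limit in some model, so the exponent two cannot be replaced by another. For $\gamma=1$, the rectangular and parabolic regimes of Schumann (2026) are the limits for all estimators and all stable tests.

**Remark 3.1.** Any omnibus test with separation rate $\Delta$ is stable. Indeed, Assumption A.3(i) and a two-point comparison give $H(f_{\theta,\alpha},f_{\theta',\alpha'})\ge c|\theta-\theta'|$. The alternatives (3.2) are therefore at root-mean-square Hellinger distance at least $(cK-1/K)\Delta$ from the null. Without stability the theorem is false (Appendix D.3).

**Remark 3.2.** Some increase in $T$ is unavoidable. The proof shows that $\mathsf S(n^2,1,K)$ fails for large $n$ even without fixed effects. If the limit on $n$ is exponential in $T$, the factor $L$ absorbs the square. The theorem then says that both problems need the same order of panel length.

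For fixed $T$, the theorem ties testing to exact moment restrictions of the kind studied by Bonhomme (2012).

**Corollary 3.1.** *Under Assumptions A.1–A.3, the following are equivalent.*

1. *For some fixed $T$ and $K$, $\mathsf E(n,T,K)$ holds for infinitely many $n$.*
2. *For some fixed $T$ and $K$, $\mathsf S(n^2,T,K)$ holds for infinitely many $n$.*
3. *For some fixed $T$ and $K$, every interior $\theta$ and unit vector $v$ admit a function $\psi$ such that, for all $\alpha$, $\mathbb E\psi=0$, $\mathbb E\psi^2\le K^2$ and $\mathbb E[\psi\,v'S_T]\ge1$.*

With a continuous regressor whose distribution is part of the fixed effect, the logit model has these properties and the probit model does not (Appendix D.2).

## 4 Feasible versions of the target statistics

We next ask when the infeasible sums of (2.1) can be reproduced. For $\varrho>0$, define
$$R_k(N,T,\varrho)=\sup_\theta\ \inf_{\hat B}\ \sup\ \mathbb E\Big[\Big|\hat B-N^{-1/2}\sum_{i=1}^NB_{k,i}\Big|\wedge1\Big].$$
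The statistic $\hat B$ may use $\theta$ but not the fixed effects. The inner supremum is over all $\alpha_1,\dots,\alpha_N$ and all period densities $g_i$ with
$$\chi(g_i,f_{\theta,\alpha_i})\le\varrho\,N^{-1/(2k)}T^{-1/2}. \tag{4.1}$$
Departures of this size shift the $k$-th target statistic by a bounded amount. Hence $R_k\to0$ means that a feasible statistic matches the target under the model and under local misspecification.

**Theorem 4.1.** *Let Assumptions A.1 and A.4(i) hold, and let $T=T_n\to\infty$. If $R_j(n^j,T,\varrho_0)\to0$ for some $j\ge1$ and $\varrho_0>0$, then for every $k\ge1$ and $\varrho>0$,*
$$\lim_{L\to\infty}\ \limsup_{n\to\infty}\ R_k(n^k,LT,\varrho)=0 .$$

In particular, $R_k(n^k,L_nT,\varrho)\to0$ whenever $L_n\to\infty$ slowly enough. Since $j$ and $k$ are arbitrary, a single limit governs the whole Bartlett hierarchy.

The next result removes the knowledge of $\theta$. Let $q=p(p+1)/2$ and $D_i=\operatorname{vech}B_{2,i}$, and define the target statistic
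$$\mathcal W^{\mathfrak t}=\Big(\sum_iD_i\Big)'\Big(\sum_iD_iD_i'\Big)^{-1}\Big(\sum_iD_i\Big).$$
Call an estimator *efficient* if, uniformly over the model,
$$\sqrt{nT}(\hat\theta-\theta)=\Big(n^{-1}\sum_iI_{\theta,\alpha_i}\Big)^{-1}n^{-1/2}\sum_iB_{1,i}+o_p(1).$$

**Corollary 4.1.** *Let Assumptions A.1–A.4 hold and $T\to\infty$. Suppose that an efficient estimator exists with $n$ individuals and $T$ periods, or that the hypothesis of Theorem 4.1 holds. If $L_n\to\infty$ slowly enough, then with $L_nT$ periods:*

1. *an efficient estimator exists with $n$ individuals;*
2. *with $n^2$ individuals, some statistic $\hat{\mathcal W}$ that uses only the data satisfies $\hat{\mathcal W}-\mathcal W^{\mathfrak t}\to_p0$ and $\hat{\mathcal W}\to_d\chi^2_q$, uniformly over the model.*

The equivalence in part 2 carries over to every contiguous alternative.

**Remark 4.1.** The statistic is explicit once a bias-corrected score is available. One splits each series into blocks, evaluates the score on each block, and sums products over distinct blocks; see (C.5). Suppose the normalized score converges to $B_{1,i}$ in mean square and has bias $O(T^{-a})$, both uniformly. The construction then works for $N=o(T^{2ka})$. For $k=2$, the usual order $a=1/2$ of the profile score gives $N=o(T^2)$, and the order $a=3/2$ after one correction gives $N=o(T^6)$.

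## 5 Conclusion

In regular static models with fixed effects, stable tests of local heterogeneity tolerate the square of the number of individuals that estimation tolerates, and no more, up to a constant factor in panel length. The $k$-th Bartlett identity obeys the corresponding law with exponent $k$, up to a slowly growing factor. The limit on $n$ therefore has to be determined only once for each model. Our converse uses independence over time to estimate a derivative, and we have not extended it to dynamic models.

## Appendix A: Assumptions

The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the current null density $f$, or of its $T$-fold product $f^T$.

**Assumption A.1 (Sampling).** Individuals are independent, and each individual's observations are i.i.d. over time. All densities are taken with respect to one $\sigma$-finite measure. The set $\Theta$ is compact and convex with nonempty interior.

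**Assumption A.2 (Differentiability).** For each $\alpha$, the support of $f_{\theta,\alpha}$ does not depend on $\theta$. The scores have mean zero and uniformly bounded fourth moments. Uniformly in $\theta$ and $\alpha$,
$$\big\|f_{\theta',\alpha}/f_{\theta,\alpha}-1-(\theta'-\theta)'s_{\theta,\alpha}\big\|=o(|\theta'-\theta|).$$

Call a family of functions $w_{\theta,\alpha}$ *estimable* if, for every $\varepsilon>0$, there are $b<\infty$ and functions $\hat w_m(\cdot\,;\theta,Z_1,\dots,Z_m)$ bounded by $b$ such that
$$\sup_{\theta,\alpha}P_{\theta,\alpha}\big(\|\hat w_m-w_{\theta,\alpha}\|>\varepsilon\big)\to0\qquad(m\to\infty).$$

**Assumption A.3 (One long series).** (i) There are estimators $\tilde\theta_T\in\Theta$, based on one individual, such that $\sqrt T(\tilde\theta_T-\theta)$ is tight uniformly in $T$, $\theta$ and $\alpha$. (ii) The score $s$ is estimable.

This assumption says nothing about pooling individuals. Part (ii) is typically met by a truncated plug-in estimate.

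**Assumption A.4 (Target score).** (i) The functions $\phi_{\theta,\alpha}$ have mean zero and uniformly bounded fourth moments, and are estimable. The eigenvalues of $I_{\theta,\alpha}$ are bounded away from zero. (ii) $\mathbb E[\phi s']=I_{\theta,\alpha}$, and $\|\phi_{\theta',\alpha}-\phi_{\theta,\alpha}\|\to0$ uniformly as $|\theta'-\theta|\to0$.

## Appendix B: Intermediate results

Throughout, $\delta=n^{-1/2}$, and $c,C$ are positive constants that do not depend on $n,T,\theta,\alpha$. We write $P\psi$ for an expectation under $P$. We use the standard relations
$$\mathrm{TV}\le H\le\chi,\qquad H(g^T,f^T)\le\sqrt T\,H(g,f),\qquad1+\chi(g^T,f^T)^2=(1+\chi(g,f)^2)^T .$$

We also use the minimax theorem of Fan (1953) in the following form. Let $X$ be compact and convex, and let $Y$ be convex. If $F(x,y)$ is concave and upper semicontinuous in $x$ and affine in $y$, then $\max_x\inf_yF=\inf_y\max_xF$. Below, $X$ is a ball of $L^\infty$ with the weak* topology, and $Y$ is a set of finitely supported priors. On such a ball, $\psi\mapsto P\psi$ is continuous and $\psi\mapsto P\psi^2$ is convex and lower semicontinuous.

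The first two lemmas extract a moment function from an arbitrary procedure.

**Lemma B.1.** *Let $(P_\omega,Q_\omega)$ be a dominated family of pairs of laws for one individual. Suppose a test rejects with probability at most $1/4$ under every product of $N$ laws $P_\omega$, and at least $3/4$ under every product of $N$ laws $Q_\omega$. Then some bounded $\Psi$ satisfies, for all $\omega$,*
$$\sqrt N\,(Q_\omega\Psi-P_\omega\Psi)\ge\tfrac18+\tfrac12\sqrt N\,|P_\omega\Psi|+\tfrac14P_\omega\Psi^2. \tag{B.1}$$

*Proof.* For $|\zeta|\le1$ and $e=\pm1$, consider the payoff
$$Q_\omega\zeta-(1+e/2)P_\omega\zeta-\tfrac14P_\omega\zeta^2 .$$
Given a prior on $(\omega,e)$, let $\bar q$, $\bar p$ and $\tilde p$ be the averages of the densities $q_\omega$, $p_\omega$ and $(1+e/2)p_\omega$. Take $\zeta=(\bar q-\tilde p)/(\bar q+\tilde p)$. Since $\bar p\le2\tilde p$, the average payoff is at least
$$\frac12\int\frac{(\bar q-\tilde p)^2}{\bar q+\tilde p}\ge\frac12\int(\sqrt{\bar q}-\sqrt{\tilde p})^2\ge\frac{1-\rho^2}2,$$
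where $p^*=\tilde p/\int\tilde p$ and $\rho=\int\sqrt{\bar qp^*}$.

The $N$-fold products of $p^*$ and $\bar q$ are mixtures of the products in the hypothesis. Their total variation distance is thus at least $1/2$. It is also at most $(1-\rho^{2N})^{1/2}\le\{N(1-\rho^2)\}^{1/2}$. The average payoff is therefore at least $1/(8N)$.

By the minimax theorem, one $\zeta$ achieves this payoff for all $(\omega,e)$. Put $\Psi=\sqrt N\zeta$ and let $e$ be the sign of $P_\omega\Psi$. ∎

**Lemma B.2.** *For each $N$, let $P_\omega$ be a dominated family of laws and let $B_\omega$ be real functions. Suppose that $\sqrt N|P_\omega B_\omega|\le C$, $P_\omega B_\omega^2\le C$, and*
$$\lim_{x\to\infty}\limsup_N\sup_\omega P_\omega\big[B_\omega^2;|B_\omega|>x\big]=0 .$$
*Suppose also that a statistic $\hat B$ equals $N^{-1/2}\sum_iB_{\omega_i}+o_p(1)$ uniformly over all products of the $P_{\omega_i}$. Then there are functions $\Psi$ with*
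$$\sup_\omega P_\omega\Psi^2\le C',\qquad\sqrt N\sup_\omega|P_\omega\Psi-P_\omega B_\omega|\to0,$$
*where $C'$ depends only on $C$.*

*Proof.* Put $\tau_\omega=\sqrt NP_\omega B_\omega$. For a prior $\pi_0$ on $(\omega,e)$, $e=\pm1$, let $\bar p$, $\mu$, $b$ and $\bar e$ be the averages of $p_\omega$, $ep_\omega$, $e\tau_\omega$ and $e$. Let $a^2=N\int\mu^2/\bar p$, so that $|\bar e|\le a/\sqrt N$. We first show that
$$|b|\le C_1a+\eta_N, \tag{B.2}$$
where $0<\eta_N\to0$ does not depend on the prior.

Let $\pi_1$ be proportional to $(1+e/2)\pi_0$. Its marginal density is $(2\bar p+\mu)/(2+\bar e)$, which is at $\chi$-distance at most $a/\sqrt N$ from $\bar p$. When the indices are drawn independently from $\pi_0$ or from $\pi_1$, the two laws of the data are therefore within total variation distance $a$.

Let $m_l$ be the mean of $\tau_\omega$ under $\pi_l$. By the Lindeberg theorem, uniformly in the prior,
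$$\mathbb E_{\pi_l}\tanh(\hat B-m_0)=\mathbb E\tanh(m_l-m_0+\sigma_l\xi)+o(1),$$
with $\xi$ standard normal and $\sigma_l$, $m_l$ bounded. The expectation on the right is zero for $l=0$. For $l=1$ its absolute value is at least $c|m_1-m_0|$. Hence $c|m_1-m_0|\le2a+o(1)$. Since $m_1-m_0=(b-\bar em_0)/(2+\bar e)$, this proves (B.2).

Now put $\Lambda=1/\eta_N$ and consider, on $|\Psi|\le\Lambda\sqrt N$, the loss
$$P_\omega\Psi^2+e\Lambda(\sqrt NP_\omega\Psi-\tau_\omega).$$
Against $\pi_0$, the choice $\Psi=-\Lambda\sqrt N\mu/(2\bar p)$ has average loss $-\Lambda^2a^2/4-\Lambda b\le C_1^2+1$. By the minimax theorem, one $\Psi$ has loss at most $C_1^2+1$ for all $(\omega,e)$. ∎

We next describe the derivatives of an expectation with respect to the period density. For $\Psi\in L^2(f^T)$ and mean-zero $h_1,\dots,h_r\in L^2(f)$, define the symmetric form
$$G_r(h_1,\dots,h_r)=\frac1{r!\,T^{r/2}}\sum_{t_1,\dots,t_r\text{ distinct}}\mathbb E_f\Big[\Psi\prod_{l=1}^rh_l(Z_{t_l})\Big].$$
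We write $h^r$ for $r$ repeated arguments. Products over different sets of periods are orthogonal, so
$$|G_r(h_1,\dots,h_r)|\le\|\Psi\|\prod_l\|h_l\|,\qquad\mathbb E_f\Big[\Psi\prod_{t\le T}\Big(1+\frac{h(Z_t)}{\sqrt T}\Big)\Big]=\sum_{r\ge0}G_r(h^r). \tag{B.3}$$

Suppose a kernel $\Psi$ of $T_1$ observations is averaged over all ordered selections from $T_2\ge T_1$ observations. By the variance formula of Hoeffding (1948), the degree-$d$ component $U_d$ of the resulting U-statistic satisfies
$$\|U_d\|\le(T_1/T_2)^{d/2}\|\Psi\|. \tag{B.4}$$

The following lemma estimates $G_r$ without knowledge of $f$. It needs only two moments of $\Psi$, which is all that Lemmas B.1 and B.2 control.

**Lemma B.3.** *Let $r\ge0$ and $|h|\le b$. Let $U$ be the U-statistic with kernel $\Psi$ on $Z_1,\dots,Z_{2T}$. Put*
$$x_t=\frac{h(Z_t)-h(Z_{2T+t})}{\sqrt T},\qquad\psi_h=U\sum_{A\subset\{1,\dots,2T\},\ |A|=r}\ \prod_{t\in A}x_t .$$
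*For any $f$, write $\bar h=h-\mathbb E_fh$. Then $\|\psi_h\|\le C_{r,b}\|\Psi\|$ and $\mathbb E_f\psi_h=G_r(\bar h^r)$. For every mean-zero $w\in L^2(f)$,*
$$\mathbb E_f\Big[\psi_h\frac1{\sqrt T}\sum_{t\le4T}w(Z_t)\Big]=(r+1)G_{r+1}(\bar h^r,w)+\frac r{\sqrt T}\,G_r\big(\bar h^{r-1},\bar hw-\langle\bar h,w\rangle\big). \tag{B.5}$$

*Proof.* For the two identities, symmetry lets us replace $U$ by $\Psi(Z_1,\dots,Z_T)$. Integrate out the last $2T$ observations. Each $x_t$ becomes $\bar h(Z_t)/\sqrt T$, and terms with an index above $T$ have mean zero. This gives $\mathbb E_f\psi_h$.

In (B.5), group the sum into terms $w(Z_t)+w(Z_{2T+t})$. Those with $t\notin A$ give the first term on the right. Those with $t\in A$ give the second, because
$$\mathbb E\big[x_t\{w(Z_t)+w(Z_{2T+t})\}\mid Z_t\big]=\{\bar h(Z_t)w(Z_t)-\langle\bar h,w\rangle\}/\sqrt T .$$

For the norm, regard the pairs $(Z_t,Z_{2T+t})$ as independent coordinates. Put $\Sigma=\sum_tx_t$ and $\beta^2=8b^2$, so that $\sum_t\|x_t\|_\infty^2\le\beta^2$. Let $X$ have Hoeffding degree at most $d$, and let $X_t$ be $X$ with coordinate $t$ integrated out. Then $\sum_t\|X-X_t\|^2\le d\|X\|^2$. Since $x_t$ has mean zero,
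$$\|X\Sigma\|^2=\sum_t\mathbb E[x_t^2X^2]+\sum_t\mathbb E\big[x_t(\Sigma-x_t)(X-X_t)(X+X_t)\big].$$
Jensen's inequality gives $\|(\Sigma-x_t)X_t\|\le\|(\Sigma-x_t)X\|\le\|X\Sigma\|+\beta\|X\|$. By Cauchy–Schwarz,
$$\|X\Sigma\|^2-\beta^2\|X\|^2\le2\beta\sqrt d\,\|X\|\,\big(\|X\Sigma\|+\beta\|X\|\big).$$
Hence $\|X\Sigma\|\le\beta(1+2\sqrt d)\|X\|$. The product $X\Sigma$ has degree at most $d+1$, so this bound can be iterated.

By Newton's identities, the sum over $A$ is bounded in absolute value by $C_r(\beta+|\Sigma|)^r$. Taking $X=U_d$ and using (B.4),
$$\|\psi_h\|\le C_{r,b}\sum_{d\ge0}(d+r+1)^{r/2}2^{-d/2}\|\Psi\|. \qquad∎$$

The last lemma describes a moment function away from the point at which it was built. Under Assumption A.2, for $u=\sqrt T(\theta'-\theta)$ small,
$$\big\|f^T_{\theta',\alpha}/f^T_{\theta,\alpha}-1-u'S_T\big\|\le|u|\,\eta(|u|), \tag{B.6}$$
where $\eta(x)\downarrow0$ as $x\downarrow0$ and $\eta$ does not depend on $T$. To see this, put $w=f_{\theta',\alpha}/f_{\theta,\alpha}-1$. The terms of degree at least two in $\prod_t(1+w(Z_t))$ have squared norm $(1+\|w\|^2)^T-1-T\|w\|^2=O(|u|^4)$. Assumption A.2 controls the linear term.

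**Lemma B.4.** *Let Assumptions A.1–A.2 and $\mathsf M(n,T,K)$ hold, with $n$ large. For every $\theta_0\in\Theta$ there is a vector $\psi_{\theta_0}$ of at most $C$ functions, each bounded by $1/\delta$, with the following property. If $\theta\in\Theta$ and $d=\sqrt T|\theta-\theta_0|\le c_0$, then for all $\alpha$,*
$$|\mathbb E_{\theta,\alpha}\psi_{\theta_0}|\le C(\delta+d),\qquad\mathbb E_{\theta,\alpha}|\psi_{\theta_0}|^2\le C(1+d/\delta).$$
*Moreover, one coordinate, chosen independently of $\alpha$, has mean at least $d/2-C\delta$. The constant $c_0\in(0,1]$ depends only on the model and the second-moment bound in (3.1).*

*Proof.* By convexity, some $\theta_1\in\Theta(K\delta/\sqrt T)$ lies within $C\delta/\sqrt T$ of $\theta_0$. Take the function in (3.1) for $(\theta_1,v)$ and clip it at $\pm1/\delta$. This changes its mean by at most $K^2\delta$. Clipping occurs with probability at most $K^2\delta^2$, and $S_T$ has bounded fourth moments. The vector $J=\mathbb E[\psi S_T]$ therefore satisfies $|J|\le C$ and $v'J\ge3/4$ for large $n$.

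Put $u=\sqrt T(\theta-\theta_1)$. By (B.6),
$$|\mathbb E_{\theta,\alpha}\psi-J'u|\le C\delta+K|u|\eta(|u|),\qquad\mathbb E_{\theta,\alpha}\psi^2\le K^2+CK|u|/\delta .$$
Choose $c_0$ with $K\eta(2c_0)\le1/8$. Let $v$ range over a net of the unit sphere with mesh $1/(8\sup|J|)$. The coordinate whose $v$ is closest to the direction of $\theta-\theta_0$ has mean at least $(3/4-1/8-1/8)d-C\delta$. ∎

## Appendix C: Proofs

Preliminary estimates are rounded to sufficiently fine finite grids, so no measurability problem arises when they select a moment function.

### C.1 Proof of Theorem 3.1

Each of the three properties survives an increase of $T$ by a bounded factor, at the cost of a larger $K$, because the additional periods can be ignored. It suffices to prove four implications, each allowing such an increase. All $o(1)$ terms refer to $n\to\infty$ and are uniform in $T,\theta,v,\alpha$. Write $\Delta=\delta/\sqrt T$.

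**Step 1: $\mathsf E$ implies $\mathsf M$.** Fix $\theta\in\Theta(3K\Delta)$ and $v$. The test that rejects when $|\hat\theta-\theta|>K\Delta$ separates
$$P_\alpha=f^T_{\theta,\alpha}\quad\text{from}\quad Q_\alpha=f^T_{\theta+3K\Delta v,\alpha}.$$
Apply Lemma B.1 with $N=n$. By (B.6), the left side of (B.1) equals $3K\,\mathbb E[\Psi v'S_T]+o(1)\|\Psi\|$, which is at most $C\|\Psi\|$. Hence (B.1) gives, in turn,
$$\|\Psi\|\le C,\qquad|\mathbb E\Psi|\le C\delta,\qquad\mathbb E[\Psi v'S_T]\ge1/(27K).$$
A multiple of $\Psi$ satisfies (3.1).

**Step 2: $\mathsf S$ implies $\mathsf M$.** Let $N=n^2$, $A=2K$ and $\epsilon=1/(2K)$. Fix $\theta\in\Theta(A\Delta)$ and $v$. For each $\alpha$, write $f=f_{\theta,\alpha}$ and $\sigma=v's$. Let $\sigma_0$ be $\sigma$ clipped at $\pm\delta^{-1/2}$ and then centered, so that $\|\sigma_0-\sigma\|=o(1)$. Let $\mathcal H$ be the set of mean-zero $h$ with $\|h\|\le1$ and $|h|\le\delta^{-1/2}$. For $h\in\mathcal H$ and $\xi=\pm1$, put
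$$g_\xi=f\,\{1+\Delta(\xi A\sigma_0+\epsilon h)\}.$$
For large $n$, this is a density with $g_\xi\ge f/2$. Assumption A.2 then gives
$$H(g_\xi,f_{\theta+\xi A\Delta v,\alpha})\le\sqrt2\,(\epsilon+o(1))\Delta\le\Delta/K .$$

Give the individuals independent uniform signs $\xi_i$, and set $\theta_i=\theta+\xi_iA\Delta v$. Then (3.2) holds with probability tending to one, whatever their $\alpha_i$ and $h_i$. Lemma B.1 therefore applies to the pairs
$$P=f^T,\qquad Q=\tfrac12(g_{+1}^T+g_{-1}^T),$$
indexed by $(\alpha,h)$. Since $\sqrt N=\delta^{-2}$, (B.1) and (B.3) give a single $\Psi$ such that, for all $(\alpha,h)$,
$$\frac\epsilon\delta G_1(h)+A^2G_2(\sigma_0,\sigma_0)+\epsilon^2G_2(h,h)+O(\delta\|\Psi\|)\ge\frac18+\frac14\|\Psi\|^2 .$$
Take first $h=0$, and then $h$ and $-h$. This yields
$$\|\Psi\|\le C,\qquad G_2(\sigma,\sigma)\ge\frac1{9A^2},\qquad\sup_{h\in\mathcal H}|G_1(h)|\le C\delta. \tag{C.1}$$
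By clipping, $G_1(w)=o(1)$ uniformly over mean-zero $w$ with bounded fourth moments.

We now differentiate $\Psi$ in an estimated direction. By Assumption A.3(ii), for any $\varepsilon>0$ a fixed number $m$ of observations yields a function $h$, bounded by a fixed $b$, with $\mathbb E\|h-\sigma\|\le\varepsilon$. On $4T$ further observations, compute $\psi=\psi_h$ from Lemma B.3 with $r=1$. This function of $4T+m$ observations does not involve $\alpha$.

By Lemma B.3 and (C.1), $\|\psi\|\le C_b$ and $|\mathbb E[\psi\mid h]|\le C_b\delta$. The first $m$ observations therefore contribute $O(\delta)$ to the following expectation, and (B.5) gives
$$\mathbb E\Big[\psi\,\frac1{\sqrt T}\sum_{t\le4T+m}\sigma(Z_t)\Big]=2\,\mathbb E\,G_2(\bar h,\sigma)+o(1)\ge\frac2{9A^2}-C\varepsilon-o(1).$$
Here $C$ does not depend on $\varepsilon$. Choose $\varepsilon$ small. Since $4T+m\le(4+m)T$, a constant multiple of $\psi$ satisfies (3.1) with $4T+m$ periods.

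If $T=1$, then $G_2=0$, which contradicts (C.1). This proves the claim in Remark 3.2.

**Step 3: $\mathsf M$ implies $\mathsf E$.** We allow any error probability $\beta>0$, and measure distances in $\Theta$ in units of $T^{-1/2}$. Put $r_0=c_0/4$. By Assumption A.3(i), there is an integer $L$ such that $LT$ observations of the first individual locate $\theta$ within $r_0$, with probability at least $1-\beta/2$. We then halve the radius repeatedly, using new individuals each time.

Suppose $\theta$ lies within $r$ of the current estimate, where $C_1\delta\le r\le r_0$. Take a $\kappa r$-net of the intersection of this ball with $\Theta$. Its size is bounded in terms of $\kappa$ and $p$. For each net point $\theta_0$, average $\psi_{\theta_0}$ over $n_r=\lceil n\sqrt{\delta/r}\rceil$ individuals. The new estimate is the net point whose average has the smallest norm.

By Lemma B.4 and Chebyshev's inequality, all averages lie within $r/32$ of their means, except with probability at most
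$$C_\kappa\,\frac{r/\delta}{n_rr^2}\le C_\kappa\sqrt{\delta/r}.$$
Choose $\kappa$ small and then $C_1$ large. The average at the net point nearest to $\theta$ has norm at most $C(\delta+\kappa r)+r/32\le r/16$. At any net point farther than $r/2$ from $\theta$, the norm is at least $r/4-C\delta-r/32>r/16$. The new estimate is thus within $r/2$ of $\theta$.

Continue until the radius is below $C_1\delta$. The sum of $\sqrt{\delta/r}$ over the radii used is at most $4/\sqrt{C_1}$. For large $C_1$, at most $n$ individuals are used and the total error probability is at most $\beta$. This proves $\mathsf E$. Whatever the law of the data, the final estimate lies within $2r_0$ of the initial one.

**Step 4: $\mathsf M$ implies $\mathsf S$.** Use $N=n^2$ individuals and $LT$ periods, with $L\ge2$ as in Step 3 and $\beta=1/32$. Compute $\hat\theta$ from the first $n$ individuals. Let $Z_i^1$ and $Z_i^2$ be disjoint blocks of $T$ periods, and define
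$$\bar D=\frac1{N-n}\sum_{i>n}\psi_{\hat\theta}(Z_i^1)'\psi_{\hat\theta}(Z_i^2).$$
Put $d_i=\sqrt T|\theta_i-\hat\theta|$, and let $\bar d^2$ be the average of $d_i^2$ over $i>n$.

Consider the null, or an alternative (3.2) for $(N,LT,K')$ with $K'\ge1/r_0$. Each individual's law is within Hellinger distance $\delta$ of the model. With probability at least $1-\beta$, the initial estimate is therefore within $r_0$ of the first individual's parameter. On that event, $\max_id_i\le4r_0=c_0$. We condition on such a value of $\hat\theta$.

If $|\psi|\le C/\delta$ and $H(Q,P)\le\delta$, then
$$|Q\psi-P\psi|\le2\delta(P|\psi|^2)^{1/2}+C\delta,\qquad(Q|\psi|^2)^{1/2}\le(P|\psi|^2)^{1/2}+C .$$
By Lemma B.4, the mean of $\psi_{\hat\theta}$ for individual $i$ thus has norm between $d_i/4-C\delta$ and $C(\delta+d_i)$. Its second moment is at most $C(1+d_i/\delta)$. Independence of the two blocks gives
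$$\bar d^2/32-C\delta^2\le\mathbb E\bar D\le C(\delta^2+\bar d^2),\qquad\operatorname{var}\bar D\le C\delta^2(\delta^2+\bar d^2). \tag{C.2}$$

Under the null, $\bar d\le C_1\delta$ with probability at least $1-\beta$. The test that rejects when $\bar D>C_2\delta^2$ therefore has size at most $1/8$ for large $C_2$.

Under the alternative, $\sum_{i\le N}d_i^2\ge NK'^2\delta^2/L$. The first $n$ individuals contribute at most $n=N\delta^2$, so $\bar d^2\ge(K'^2/L-1)\delta^2$. By (C.2) and Chebyshev's inequality, the power is at least $7/8$ for large $K'$. ∎

### C.2 Proof of Corollary 3.1

Statement 3 gives $\mathsf M(n,T,K)$ for all $n$, so it implies statements 1 and 2 by Theorem 3.1.

Conversely, either of those statements gives $\mathsf M(n,T,K)$ for some fixed $T,K$ and infinitely many $n$. Fix an interior $\theta$ and $v$, and let $\psi_n$ be the corresponding functions. A dominated family of laws is dominated by a countable mixture $\bar P$ of its members (Halmos and Savage, 1949). The $\psi_n$ are bounded in $L^2(\bar P)$. By weak compactness and Mazur's lemma, convex combinations of their tails converge $\bar P$-almost surely to some $\psi$.

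These combinations have norm at most $K$ in each $L^2(f^T_{\theta,\alpha})$, so they converge weakly to $\psi$ there. The three conditions pass to the limit. ∎

### C.3 Proof of Theorem 4.1

The constants and $o(1)$ terms below are uniform in $\theta$ and $\alpha$. Repeated use of Burkholder's inequality shows that (2.1), and any sum over a subset of its tuples, has bounded fourth moments under the model. We also use
$$|\mathbb E_gX-\mathbb E_fX|\le\chi(g^T,f^T)\|X\|. \tag{C.3}$$
With $N=n^k$, condition (4.1) gives $\chi(g^T,f^T)\le C\delta$ at any panel length.

**Step 1: from order $j$ to order one.** Fix a coordinate $\phi_a$. Apply Lemma B.2 with $N=n^j$, with $\omega=(\alpha,g)$ ranging over (4.1), and with $B_\omega$ the entry $(a,\dots,a)$ of (2.1). Its moment conditions follow from (C.3) and from
$$\mathbb E_gB_\omega=(1+O(1/T))\,(\sqrt T\,\mathbb E_g\phi_a)^j=O(\delta^j).$$
We obtain $\Psi$ with $\|\Psi\|\le C$ and $\mathbb E_g\Psi=\mathbb E_gB_\omega+o(\delta^j)$.

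Let $\mathcal H_+$ be the convex set of mean-zero $h$ with $\|h\|\le1$ and $h\ge-1$. Take $g=f(1+u\delta h/\sqrt T)$ with $h\in\mathcal H_+$ and $0\le u\le\varrho_0$. By (B.3), uniformly in $u$ and $h$,
$$\sum_{r=0}^ju^r\delta^{r-j}G_r(h^r)=u^j\langle h,\phi_a\rangle^j+o(1).$$
All norms on polynomials of degree at most $j$ are equivalent. Hence
$$G_{j-1}(h^{j-1})=o(\delta),\qquad G_j(h^j)=\langle h,\phi_a\rangle^j+o(1).$$
Apply the second relation to $(1-x)h+xw$ for $0\le x\le1$ and compare coefficients. For $h,w\in\mathcal H_+$, this gives
$$G_j(h^{j-1},w)=\langle h,\phi_a\rangle^{j-1}\langle w,\phi_a\rangle+o(1).$$
Every mean-zero $w$ with $\|w\|\le1$ is the difference of its centered positive and negative parts, which lie in $\mathcal H_+$. The last display therefore holds uniformly over all such $w$. By scaling, these relations also hold uniformly over mean-zero $h$ with a fixed bound.

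Fix $\varepsilon>0$. By Assumption A.4(i), we may divide an estimate of $\phi_a$ by an estimate of $\|\phi_a\|^2$, computed from further observations and truncated from below. A fixed number $m$ of observations thus yields a bounded $h$ with
$$|\lambda-1|\le\varepsilon,\qquad\lambda=\mathbb E\langle h,\phi_a\rangle^{j-1}.$$
On $4T$ further observations, compute $\psi_h/j$ from Lemma B.3 with $r=j-1$. The result is a kernel of $4T+m$ observations with norm at most $C_\varepsilon$ and mean $o(\delta)$. By (B.5) and $T\to\infty$, its covariance with $T^{-1/2}\sum_tw(Z_t)$ is $\lambda\langle\phi_a,w\rangle+o(1)\|w\|$.

Form the U-statistic of this kernel on $LT$ observations and multiply it by $\sqrt L$. Its component of degree one is $(LT)^{-1/2}\sum_t\iota(Z_t)$, where $\|\iota-\lambda\phi_a\|=o(1)$. By (B.4), its higher components have total norm at most $C_\varepsilon/\sqrt L$ for large $L$.

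Collect the $p$ coordinates, and let $\varepsilon$ decrease slowly with $L$. For each large fixed $L$, we obtain a function $\psi$ of $LT$ observations such that
$$\mathbb E_f\psi=o(\delta),\qquad\|\psi-z\|\le\eta_L+o(1),\qquad z=(LT)^{-1/2}\sum_{t\le LT}\phi(Z_t),$$
where $\eta_L\to0$ as $L\to\infty$.

**Step 2: local misspecification.** Clip the coordinates of $\psi$ at $\pm1/\delta$ and call the result $\psi^c$. The mean changes by at most
$$C\delta\|\psi-z\|^2+C\delta^3\mathbb E|z|^4 .$$
Clipping is a contraction. Comparison with the clipped version of $z$ therefore gives
$$\|\psi^c-z\|\le\|\psi-z\|+o(1),\qquad\big\||\psi^c-z|^2\big\|\le C\|\psi-z\|/\delta+C .$$
By (C.3), whenever $\chi(g,f)\le\varrho\delta/\sqrt{LT}$,
$$\mathbb E_g|\psi^c-z|^2+\delta^{-1}|\mathbb E_g(\psi^c-z)|\le C_\varrho\eta_L+o(1). \tag{C.4}$$
In addition, $\mathbb E_g|z|^2\le C$ and $|\mathbb E_gz|\le C_\varrho\delta$.

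**Step 3: from order one to order $k$.** Fix $M\ge k$ and put $L_0=\lfloor L/M\rfloor$. From the $LT$ periods of individual $i$, take $M$ disjoint blocks $Z_i^1,\dots,Z_i^M$ of length $L_0T$. With $\psi^c$ built for that length, define
$$\hat B_i=(L_0/L)^{k/2}\sum_{l_1,\dots,l_k\text{ distinct}}\psi^c(Z_i^{l_1})\otimes\cdots\otimes\psi^c(Z_i^{l_k}). \tag{C.5}$$
Let $\tilde B_i$ be the same expression with $z$ in place of $\psi^c$. Replace the factors one at a time, and use (C.4) and the independence of the blocks. This gives
$$\mathbb E_g|\hat B_i-\tilde B_i|^2+\delta^{-k}|\mathbb E_g(\hat B_i-\tilde B_i)|\le C_{M,\varrho}\,\eta_{L_0}+o(1).$$

The variable $\tilde B_i$ is the part of $B_{k,i}$ whose periods lie in distinct blocks. The omitted tuples form a fraction at most $C(1/M+M/L)$ of all tuples. Each product has mean $(\mathbb E_g\phi)^{\otimes k}$, and products over different sets of periods are orthogonal under $f$. Together with (C.3), this gives
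$$\mathbb E_g|\tilde B_i-B_{k,i}|^2+\delta^{-k}|\mathbb E_g(\tilde B_i-B_{k,i})|\le C_\varrho(1/M+M/L)+o(1).$$

Let $M$ increase slowly with $L$. Since $\delta^{-k}=\sqrt N$,
$$\lim_{L\to\infty}\limsup_{n\to\infty}\ \sup\Big\{\mathbb E_g|\hat B_i-B_{k,i}|^2+\sqrt N\,|\mathbb E_g(\hat B_i-B_{k,i})|\Big\}=0. \tag{C.6}$$
By independence across individuals, $\hat B=N^{-1/2}\sum_i\hat B_i$ has the required property. ∎

### C.4 Proof of Corollary 4.1

Suppose an efficient estimator exists. Use half of each series to estimate $\phi$ and the other half to average the outer product of that estimate. This gives a uniformly consistent estimate $\hat I$ of the average information. Then $\hat I\sqrt{nT}(\hat\theta-\theta)$ reproduces $n^{-1/2}\sum_iB_{1,i}$ under the model. Under (4.1) with $k=1$, the likelihood ratio of the whole sample has second moment at most $e^{\varrho^2}$. Hence $R_1(n,T,\varrho)\to0$, and we may assume the hypothesis of Theorem 4.1.

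Call a term *negligible* if it tends to zero in probability, uniformly, as first $n\to\infty$ and then $L\to\infty$. It suffices to prove both claims in this sense.

By Assumption A.4(ii), the functions $v'\psi$ from Step 1 of Section C.3 satisfy $\mathsf M$ after rescaling, with a constant that does not depend on $L$. Fix $\varepsilon\in(0,1/2)$. Apply Step 3 of Section C.1 to $\lceil\varepsilon n\rceil$ individuals, with moment functions built on a sufficiently small fixed fraction of the $LT$ periods. This yields $\tilde\theta$ such that $u=\sqrt{LT}(\theta-\tilde\theta)$ satisfies $|u|\le C_\varepsilon\delta$ with probability at least $1-\varepsilon$. We work on this event.

Build $\psi^c$ at $\tilde\theta$ for $LT$ periods. Apply (C.4) with $f=f_{\tilde\theta,\alpha}$ and $g=f_{\theta,\alpha}$, and use Assumptions A.2 and A.4(ii). The mean of $\psi^c$ is $I_{\theta,\alpha}u$ plus a negligible multiple of $\delta$, and the variance of $\psi^c-B_{1,i}$ is negligible. Taking averages over at least $n/3$ new individuals, put
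$$\hat\theta=\tilde\theta+(LT)^{-1/2}\big(\overline{\psi^c\psi^{c\prime}}\big)^{-1}\,\overline{\psi^c}.$$
The matrix being inverted differs negligibly from the average information $\bar I$. Hence $\sqrt{LT}(\hat\theta-\theta)$ equals $\bar I^{-1}\bar B_1$ plus a negligible multiple of $\delta$. Using the remaining $n-\lceil\varepsilon n\rceil$ individuals and letting $\varepsilon\downarrow0$ proves part 1.

For part 2, use $\lceil n^{3/2}\rceil$ individuals in the averages and project $\hat\theta$ on $\Theta$. Then $\sqrt{nLT}(\hat\theta-\theta)$ is negligible. For all other individuals, compute (C.5) at $\hat\theta$ with $k=2$.

Condition on $\hat\theta$. Then (C.6) compares $\hat B_i$ with $B_{2,i}(\hat\theta)$. The latter has mean $O(LT|\hat\theta-\theta|^2)$, a negligible multiple of $N^{-1/2}$. By Assumption A.4(ii), it differs negligibly from $B_{2,i}(\theta)$ in mean square. The normalized sums and the sample second-moment matrices of $\operatorname{vech}\hat B_i$ and $D_i$ therefore differ negligibly. The $o(N)$ individuals used for estimation have no effect on those of $D_i$.

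Define $\hat{\mathcal W}$ as $\mathcal W^{\mathfrak t}$ with $\operatorname{vech}\hat B_i$ in place of $D_i$. The $D_i$ have mean zero and bounded fourth moments. For symmetric $A$,
$$\operatorname{var}\operatorname{tr}(AB_{2,i})=2\Big(1-\frac1{LT}\Big)\operatorname{tr}\{(AI_{\theta,\alpha_i})^2\},$$
so their covariance matrices are uniformly nonsingular. Lyapunov's theorem and Slutsky's lemma, followed by $\varepsilon\downarrow0$, complete the proof. ∎

## Appendix D: Examples

### D.1 Every polynomial limit occurs

**Proposition D.1.** *For every $\gamma>0$ there is a model satisfying Assumptions A.1–A.3 with the following property. Along any sequence with $n\to\infty$, each of $\mathsf E(n,T,K)$ and $\mathsf S(n^2,T,K)$ eventually holds for some fixed $K$ if and only if $n=O(T^\gamma)$.*

*Proof.* Let $\Theta=[-1,1]$. The effect is an array of signs $\alpha_{jl}$, with $j\ge1$ and $1\le l\le2^j$. Put
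$$e_j=\prod_l\alpha_{jl},\qquad a_j=(j4^j)^{-(1+\gamma)/2}.$$
Each period reveals one index $(j,l)$, drawn with probability $4^{-j}$, together with $\alpha_{jl}$. It also reveals an independent $Y\sim\mathrm N(\theta+\sum_ja_je_j,1)$.

Let $\pi_j$ be the probability that all signs of level $j$ are seen in $T$ periods. A union bound gives the first inequality below. Negative association of multinomial counts (Joag-Dev and Proschan, 1983) gives the second:
$$1-\pi_j\le2^je^{-T4^{-j}},\qquad\pi_j\le\{1-(1-4^{-j})^T\}^{2^j}\le\exp\big(-2^je^{-2T4^{-j}}\big).$$

*Sufficiency.* Estimate $\theta$ by $\bar Y$ minus the sum of $a_je_j$ over the completely seen levels. The omitted levels contribute an error of norm at most $\sum_ja_j\sqrt{1-\pi_j}$. Put $x_j=T/(j4^j)$. The $j$-th term is at most $(x_j/T)^{(1+\gamma)/2}$, with an additional factor $e^{-0.15x_j}$ when $x_j\ge1$. The $x_j$ decrease geometrically, so the sum is $O(T^{-(1+\gamma)/2})$.

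This verifies Assumption A.3(i). The other assumptions hold because the score is $Y-\mathbb EY$. The estimation error multiplied by $\sqrt T$ has bounded second moment, covariance one with $S_T$, and mean $O(T^{-\gamma/2})$. It satisfies (3.1) whenever $n=O(T^\gamma)$. The factor $L$ in Steps 3–4 of Section C.1 depends only on the second-moment bound. Applying those steps at length $\lfloor T/L\rfloor$ gives $\mathsf E$ and $\mathsf S$.

*Necessity.* By Theorem 3.1, it suffices to show that $\mathsf M(n,T,K)$ implies $n=O(T^\gamma)$. Let $\psi$ satisfy (3.1) at $\theta=0$ and $v=1$. Take the smallest $j$ with $j4^j\ge C_KT$, where $C_K\ge8$ is large. Then $\pi_j\le\exp(-1.5^j)$, and $a_j\sqrt T$ is small.

Fix the other levels, and draw the signs of level $j$ uniformly given their product. Let $P_\pm$ be the resulting laws for $e_j=\pm1$ at $\theta=0$. Let $P_+'$ be the law for $e_j=1$ at $\theta=-2a_j$. By (B.6), $P_+\psi-P_+'\psi\ge a_j\sqrt T$.

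The laws $P_+'$ and $P_-$ agree unless level $j$ is completely seen. That event is independent of the $Y_t$, so Cauchy–Schwarz gives $|P_+'\psi-P_-\psi|\le CK\sqrt{\pi_j}\le a_j/2$. Hence $a_j\sqrt T\le4K/\sqrt n$. By minimality of $j$, $a_j\sqrt T\ge cT^{-\gamma/2}$, which gives $n=O(T^\gamma)$. ∎

### D.2 Logit and probit

Let $P(Y=1\mid X)=F(a+\theta X)$, with $\the\theta\in[1,2]$ and $a\in[-1,1]$. The regressor has an arbitrary density on $[0,1]$ with values in $[1/2,2]$. The fixed effect consists of $a$ and this density. For logit and probit, the score is bounded and smooth in $(\theta,a)$, and the conditional information matrix is uniformly nonsingular. Assumptions A.1–A.3 hold with the individual maximum likelihood estimator.

For logit, a multiple of the two-period conditional score satisfies statement 3 of Corollary 3.1. A stable test at the rate $N^{-1/4}$ therefore exists with a fixed number of periods.

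For probit, no such test exists at any fixed $T$. This parallels the two-period estimation result of Chamberlain (2010). To prove it, suppose $\psi$ satisfies statement 3. We may take $\psi$ symmetric in the periods. Write
$$\psi=\sum_{A\subset\{1,\dots,T\}}c_A(x)\prod_{t\in A}y_t .$$
Its conditional mean given the regressors is symmetric in $x$ and integrates to zero under every admissible product density. By polarization, it vanishes almost everywhere. Thus, for almost all $x$,
$$\sum_Ac_A(x)\prod_{t\in A}\Phi(a+\theta x_t)=0$$
for all rational $a\in[-1,1]$, and by analyticity for all real $a$.

As $a\to-\infty$, the logarithm of the product indexed by $A$ is
$$-|A|a^2/2-a\theta\sum_{t\in A}x_t+O(\log|a|).$$
For almost all $x$ the subset sums are distinct, so the products are linearly independent. Hence $\psi=0$, a contradiction.

### D.3 Stability cannot be dropped

Add to each probit observation an independent $W\in[0,3]$ with distribution function
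$$w/3+\kappa\,(w-\theta)^2\,w(3-w)\,b(w).$$
The function $b$ is a further fixed effect with $\|b-1\|_{C^2}\le1/2$. The constant $\kappa>0$ is small enough that the density $f_W$ is at least $1/6$. Assumptions A.1–A.3 continue to hold. In particular, given $\theta$, a minimum-distance estimate of $b$ is uniformly consistent in $C^1$ by compactness, so the score is estimable.

Let $\hat F$ be the empirical distribution function of $W_{11},\dots,W_{N1}$. Reject when
$$\inf_{w\in[1,2]}\{\hat F(w)-w/3\}>C/\sqrt N .$$
Uniformly in the individual laws, $\sup_w|\hat F(w)-\mathbb E\hat F(w)|=O_p(N^{-1/2})$. Under the null, $\mathbb E\hat F(\theta)=\theta/3$. Under heterogeneity with no other misspecification,
$$\mathbb E\hat F(w)-w/3\ge\frac\kappa N\sum_i(\theta_i-\bar\theta)^2\qquad\text{for }w\in[1,2].$$
A single period thus suffices to detect such heterogeneity at the rate $N^{-1/4}$.

Nevertheless, no uniformly $\sqrt n$-consistent estimator exists at any fixed $T$. Suppose $\psi$ satisfies statement 3 of Corollary 3.1, and take $b=1$. By Section D.2, the symmetrized conditional mean of $\psi$ given the probit data is zero. So $\psi$ is orthogonal to the probit part of $S_T$.

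Differentiating $\mathbb E\psi=0$ with respect to $b$ shows that $\psi$ is orthogonal to $\sum_t\zeta'(W_t)/f_W(W_t)$, for every smooth $\zeta$ compactly supported in $(0,\theta)\cup(\theta,3)$. Such functions are dense in the space of Sobolev $H^1$ functions that vanish at $0$, $\theta$ and $3$. That space contains $\zeta(w)=-2\kappa(w-\theta)w(3-w)$, which generates the remaining part of $S_T$. Hence $\mathbb E[\psi S_T]=0$, a contradiction.
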